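# Sharp eigengap thresholds for linear regression on noisy network-linked data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network subspace regression explains a response by covariates and by an effect in the leading eigenspace of an unobserved edge probability matrix. Its model-free inference theory requires a degree $d\gg\sqrt{n\log n}$ and an eigengap of order $d$. We determine how far the gap can shrink, for every $d\ge\log n$, for fixed designs and for probability matrices of arbitrary rank. When the leading eigenvalues are of order $d$, there are two sharp thresholds. Inference as precise as with a known eigenspace is possible exactly when the gap is of larger order than $\sqrt d$. Consistent estimation is possible exactly when it is of larger order than $\sqrt{d/n}$. One estimator, obtained by orienting the edges at random, attains both thresholds and the minimax rate between them. For $d=o(n)$, it comes with a valid confidence interval that adapts to the gap. Weaker eigenvalues add a further term to the rate, which we also show to be necessary up to a logarithm.

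*Keywords:* Network-linked data; Linear regression; Eigengap; Random networks; Minimax rate

## 1. Introduction

Responses recorded on the nodes of a network tend to be similar for nodes in similar positions. A regression analysis should adjust for these positions, but the observed edges measure them with error. Le and Li (2022) formalized this problem by placing the network effect in the span of the $K$ leading eigenvectors of the edge probability matrix $P$. Their model imposes no parametric form on $P$ and allows covariates to lie in the network subspace.

Their main theorem gives asymptotic normality of a contrast of the regression coefficients when the subspace is estimated accurately enough. To apply it to the adjacency matrix, they require an eigengap of the order of the degree $d$, together with $d\gg\sqrt{n\log n}$. They show that their estimator can fail at $d\asymp\sqrt n$, and they ask whether bias correction can relax the requirements.

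Later work extends the model to generalized linear responses (Wang, Le and Li, 2024). Related models, studied by Hayes, Fredrickson and Levin (2022) and by Zhang, Ye and Huang (2026), have similar degree conditions. Bias corrections for sparser graphs exist when the regressors are centralities (Cai, 2022) or subgraph counts (Li, Chakraborty and Lunde, 2025). These results do not determine the gap needed to adjust for an eigenspace of a general matrix $P$.

This paper addresses that question. Let $\lambda$ be the $K$th eigenvalue of $P$ and let $\delta$ be the gap below it. We construct an estimator with error of order

$$
\frac1{\sqrt n}+\tau,\qquad \tau=\frac{\sqrt{d/n}}{\delta}+\frac{d^2}{n\lambda\delta}. \tag{1}
$$

If $\sqrt n\tau\to0$, the estimator is asymptotically equivalent to the oracle that knows $P$, with no further condition on $K$ or on the rank. For smaller gaps, we obtain a normal limit whose variance includes the network noise. We also prove lower bounds, valid for all estimators, for each of the three terms. Table 1 compares the conditions.

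*Table 1. Conditions for inference on regression coefficients.*

| Work | Network model | Degree |
|---|---|---|
| Le and Li (2022) | any rank, $\delta\asymp d$ | $d\gg\sqrt{n\log n}$ |
| Hayes et al. (2022) | low rank | $d\gg\sqrt n\log n$ |
| Zhang et al. (2026) | logistic latent space | $d\gg\sqrt n$ |
| Theorem 2, for $\lambda\asymp d$ | any rank, $\delta\gg\sqrt d$ | $d\ge\log n$ |
| Corollary 1, for $\lambda\asymp d$ | any rank, $\delta\gg\sqrt{d/n}$ | $\log n\le d\ll n$ |

The idea that asymmetry removes spectral bias is due to Chen, Cheng and Fan (2021). Cheng, Wei and Chen (2021) used it for eigenvector inference with small gaps, and Bordenave, Coste and Nadakuditi (2023) used it for very sparse matrices. Small gaps under Gaussian noise are treated by Li et al. (2021) and Agterberg (2023). Liu, Wang and Wang (2026) show how small gaps amplify the bias caused by unequal noise variances. These analyses concern low-rank signals. Our main tool is a resolvent estimate that needs neither low rank nor incoherence and loses no logarithmic factor.

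Section 2 describes the model and the method. Section 3 reduces inference to a bound on bilinear forms. Section 4 establishes that bound and states the main results, and Section 5 concludes. The proofs are in the appendices.

## 2. Network regression model

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The positive constants $C$ and $c_0$ may change between occurrences. Limits are taken along arbitrary sequences of models with $n\to\infty$.

### 2.1. The model and the oracle estimator

Let $P$ be a fixed symmetric $n\times n$ matrix with entries in $[0,\rho]$, where $\rho\le1$. We assume throughout that $d=n\rho\ge\log n$. The adjacency matrix $A$ is symmetric, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Loops are discarded, so $A_{ii}=0$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P$, with orthonormal eigenvectors $w_j$. Let $\Pi$ be the orthogonal projection onto $S_K(P)=\mathrm{span}(w_1,\dots,w_K)$, and put $Q=I-\Pi$. For a fixed design $X\in\mathbb R^{n\times p}$, set $\mathcal R=\mathrm{col}(X)\cap S_K(P)$. The model of Le and Li can be written as

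$$
Y=X\beta+\nu+\epsilon,\qquad \nu\in S_K(P),\quad X\beta\perp\mathcal R,\quad \epsilon\sim N(0,\sigma^2I),
$$

with $\epsilon$ independent of $A$. As in their main theorem, $K$ and $r=\dim\mathcal R$ are known. The target is $\psi=\omega^T\beta$ for a unit vector $\omega$.

Let the columns of $Z$ be an orthonormal basis of $\mathrm{col}(X)$, and define

$$
S=Z^TQZ,\qquad b=Z^TX\beta,\qquad c=\sqrt n\,Z^TX(X^TX)^{-1}\omega .
$$

Let $J$ be the orthogonal projection onto $\ker S$, which has dimension $r$. Then $Jb=0$ and $\psi=c^Tb/\sqrt n$. Denote the smallest positive eigenvalue of $S$ by $\gamma$. It is the squared sine of the smallest nonzero principal angle between the two subspaces.

When $P$ is known, the estimator of Le and Li and its variance are

$$
\hat\psi_{\rm or}=n^{-1/2}c^TS^+Z^TQY,\qquad s_0^2=\sigma^2c^TS^+c/n,
$$

where $S^+$ is the pseudoinverse. We have $\hat\psi_{\rm or}\sim N(\psi,s_0^2)$.

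### 2.2. Inference by random orientation

Any orthogonal projection $\tilde\Pi$ satisfies

$$
v^T(\tilde\Pi-\Pi)v=-\|(\tilde\Pi-\Pi)v\|^2\qquad\text{for }v\in S_K(P). \tag{2}
$$

Estimation error in the subspace therefore always produces bias. We avoid this by estimating $\Pi$ with a matrix that is not itself a projection.

**Algorithm 1 (Oriented projection estimation).** The inputs are $A,X,Y,K,r$ and a level $1-\alpha$.

1. Give each edge an independent, uniformly random direction. Set $B_{ij}=2$ if $i\to j$, and $B_{ij}=0$ otherwise.
2. Let $\Pi_B$ be the spectral projection of $B$ for its $K$ eigenvalues with largest real parts. Thus $\Pi_B=V(L^TV)^{-1}L^T$, where $V$ and $L$ are bases of the right and left invariant subspaces. Set $\hat\Pi=(\Pi_B+\Pi_B^T)/2$ and $\hat Q=I-\hat\Pi$.
3. Put $\hat S=Z^T\hat QZ$. Form $\hat S^-$ by inverting its $p-r$ largest eigenvalues and replacing the others by zero. Compute
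$$
\hat b=\hat S^-Z^T\hat QY,\qquad \hat\psi=c^T\hat b/\sqrt n,
$$
$$
\hat\sigma^2=\frac{(Y-Z\hat b)^T\hat Q(Y-Z\hat b)}{n-K-p+r},\qquad \hat s_0^2=\hat\sigma^2c^T\hat S^-c/n .
$$
4. To account for network noise, form $B^*$ by independently deleting each arc of $B$ with probability $1/2$ and giving the remaining arcs weight 4. Apply steps 2 and 3 to $B^*$ to obtain $\hat\psi^*$. Draw an independent $\xi\sim N(0,1)$, and let $\hat q$ be the $(1-\alpha)$-quantile of $|\hat\psi^*-\hat\psi+\hat s_0\xi|$ given $(B,Y)$.

Undefined quantities are set to zero. Under our conditions this happens with probability tending to zero. Step 4 is a form of the classical half-sampling bootstrap.

## 3. Generic inference under bilinear perturbation

This section applies step 3 to a general symmetric estimate $\hat\Pi$. The first two assumptions follow from those of Le and Li's Theorem 1.

**Assumption 1 (Scale).** The variance $\sigma^2$ and the eigenvalues of $X^TX/n$ are bounded away from zero and infinity, and $\|\mathbb EY\|\le C\sqrt{np}$.

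**Assumption 2 (Non-degenerate contrast).** $\|(I-J)c\|\ge c_0$.

Their perturbation assumption concerns $\|(\hat\Pi-\Pi)Z\|$. We use bilinear forms instead.

**Assumption 3 (Bilinear perturbation of size $\tau$).** There are events $\Omega$ with $\mathbb P(\Omega)\to1$ such that $(\hat\Pi,\Omega)$ is independent of $\epsilon$ and, for all deterministic matrices $V_1,V_2$ with $n$ rows,

$$
\mathbb E\,1_\Omega\|V_1^T(\hat\Pi-\Pi)V_2\|_F\le C\tau\|V_1\|_F\|V_2\|_F .
$$

Define $\Delta=\hat\Pi-\Pi$ and

$$
F=n^{-1/2}\{ZS^+c\,\nu^T+ZJc\,(ZS^+b)^T\}.
$$

**Proposition 1 (Expansion around the oracle).** Suppose that Assumptions 1–3 hold, $K=o(n)$, $\tau\ge1/n$ and $p\tau/\gamma^2\to0$. Then $\hat s_0/s_0\to1$ in probability, and

$$
\hat\psi-\hat\psi_{\rm or}=-\langle F,\Delta\rangle-\frac{c^TS^+Z^T\Delta\epsilon}{\sqrt n}+O_P\left\{\frac{p\tau}{\gamma^2}\left(\frac1{\sqrt n}+\tau\sqrt{\frac p\gamma}\right)\right\}. \tag{3}
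$$

If $\tau\sqrt{np}/\gamma^2\to0$, the right-hand side is $o_P(n^{-1/2})$.

## 4. Inference under random network models

From now on, $\hat\Pi$ is the matrix in Algorithm 1. Put

$$
\lambda=\lambda_K,\qquad \delta=\lambda_K-\max(\lambda_{K+1},0)>0,\qquad m=\#\{j:\lambda_j>\lambda/2\},
$$

$$
\tau=\frac{\sqrt\rho}{\delta}+\frac{d\rho}{\lambda\delta},\qquad \zeta=\frac{\sqrt{d\rho}+d\rho}{\lambda\delta}+m\tau^2 .
$$

This $\tau$ agrees with (1). Since $\|P\|_F\le d$, we always have

$$
\delta\le\lambda\le d,\qquad \tau\ge1/n,\qquad K\le m\le4d^2/\lambda^2\le4n\tau. \tag{4}
$$

**Assumption 4 (Spectrum).** $\lambda/\sqrt d\to\infty$ and $m\tau\to0$.

This assumption implies $\zeta=O(\tau)$ and $K=o(n)$. By (4), it holds automatically when $\sqrt n\tau\to0$. When $\lambda\asymp d$, it reduces to $\delta\gg\sqrt{d/n}$.

### 4.1. Perturbation of the oriented projection

The derivative of $\Pi$ with respect to $P$ is the map

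$$
\mathcal L(M)=\sum_{k\le K<l}\frac{w_kw_k^TMw_lw_l^T+w_lw_l^TMw_kw_k^T}{\lambda_k-\lambda_l}.
$$

It commutes with transposition. For the Frobenius inner product, it is self-adjoint with norm at most $1/\delta$.

**Theorem 1 (Linearization for arbitrary rank).** Under Assumption 4, there are events $\Omega$ determined by $B$, with $\mathbb P(\Omega)\to1$, such that for all deterministic $V_1,V_2$,

$$
\mathbb E\,1_\Omega\big\|V_1^T\{\hat\Pi-\Pi-\mathcal L(A-\mathbb EA)\}V_2\big\|_F\le C\zeta\|V_1\|_F\|V_2\|_F .
$$

In particular, Assumption 3 holds. Both statements remain true for $B^*$, with $A^*=(B^*+B^{*T})/2$ in place of $A$.

The linear term does not depend on the orientation, so the randomization adds no variance at first order.

### 4.2. Inference with oracle precision

**Theorem 2 (Oracle inference).** Suppose that Assumptions 1 and 2 hold and

$$
\frac{\sqrt p}{\gamma^2}\left(\frac{\sqrt d}{\delta}+\frac{d^2}{\sqrt n\,\lambda\delta}\right)\to0. \tag{5}
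$$

Then $\hat\psi-\hat\psi_{\rm or}=o_P(n^{-1/2})$, and $(\hat\psi-\psi)/\hat s_0\to N(0,1)$ in distribution.

In the setting of Le and Li, where $\delta\asymp d$, condition (5) becomes $d\gamma^4/p\to\infty$. Their Corollary 2 requires at least $d\gamma^3\gg\sqrt{Knp\log n}$, which implies (5) because $d\le n$. Their Theorem 6, for block models with known communities, requires at least $d\gamma^6\gg p\log n$, which also implies (5). Both results further restrict the smallest nonzero cosine between the subspaces, and (5) does not.

**Remark 1.** The parameter $\rho$ is only an upper bound. Suppose that $d_0=n\max P_{ij}$ is below $\log n$, that $\delta\asymp d_0$, and that $p$ and $1/\gamma$ are bounded. Taking $d=\log n$ shows that $d_0\gg\sqrt{\log n}$ suffices.

**Remark 2.** We compare with the conditions of Le and Li as stated, but we do not use their Theorem 4. In their Erdős–Rényi example, the left side of (2) has order $1/d$. The vector norm on the right then has order $d^{-1/2}$, which exceeds the bound in that theorem.

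### 4.3. Inference with small eigengaps

Put $M=\mathcal L(F)$ and

$$
s^2=s_0^2+\sum_{i<j}P_{ij}(1-P_{ij})(M_{ij}+M_{ji})^2 .
$$

**Theorem 3 (Inference with network noise).** Suppose that Assumptions 1, 2 and 4 hold, and that $p$ and $1/\gamma$ are bounded. Then

$$
\hat\psi-\psi=O_P(s+\zeta)=O_P(n^{-1/2}+\tau).
$$

If also $\zeta=o(s)$, then $(\hat\psi-\psi)/s\to N(0,1)$ in distribution and $\mathbb P(|\hat\psi-\psi|\le\hat q)\to1-\alpha$.

For $\lambda\asymp d$, the condition $\zeta=o(s)$ holds whenever $\delta\gg1+d/\sqrt n$. In particular, any diverging gap suffices when $d\le\sqrt n$.

A modest widening of the interval removes this condition. Let $\hat\lambda_j$ be the real parts of the eigenvalues of $B$ in decreasing order, and set

$$
\hat\delta=\hat\lambda_K-\max(\hat\lambda_{K+1},0),\qquad \hat\tau=(\hat\lambda_K/n)^{1/2}/\hat\delta .
$$

**Corollary 1 (An interval that adapts to the gap).** Suppose that Assumptions 1 and 2 hold, $p$ and $1/\gamma$ are bounded, $\lambda\ge c_0d$, $d=o(n)$ and $\delta\gg\sqrt{d/n}$. Then

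$$
\liminf\mathbb P(|\hat\psi-\psi|\le\hat q+\hat\tau)\ge1-\alpha,\qquad \hat q+\hat\tau=O_P\{n^{-1/2}(1+\sqrt d/\delta)\}.
$$

If $\delta\gg\sqrt d$, the ratio of the length of this interval to that of the oracle interval tends to one in probability.

### 4.4. Tightness of the conditions

Given numbers $0<\delta\le\lambda\le d/8$, let $\mathcal F$ be the class of models satisfying the following conditions:

- $p=1$, $K=2$, $r=0$, $m\le3$ and $1\le\sigma^2\le2$;
- $P$ has entries in $[0,\rho]$, $K$th eigenvalue at least $\lambda$ and gap at least $\delta$;
- $\|X\|^2/n$, $n/\|X\|^2$, $\|\mathbb EY\|^2/n$ and $1/\gamma$ are at most a sufficiently large fixed constant.

An estimator $\tilde\beta$ is any possibly randomized function of $(A,X,Y)$.

**Theorem 4 (Lower bounds for all estimators).**

(i) For all large $n$,

$$
\inf_{\tilde\beta}\sup_{\mathcal F}\mathbb P\left[|\tilde\beta-\beta|\ge c_0\{n^{-1/2}+\min(1,\sqrt\rho/\delta)\}\right]\ge\tfrac14 .
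$$

(ii) If $\delta=O(\sqrt d)$, no estimator satisfies $(\tilde\beta-\beta)/s_0\to N(0,1)$ along every sequence in $\mathcal F$.

(iii) If $\tau\le1$ and $\delta\gg\lambda/\sqrt n$, then for all large $n$,

$$
\inf_{\tilde\beta}\sup_{\mathcal F}\mathbb P\left(|\tilde\beta-\beta|\ge\frac{c_0\,d\rho}{\lambda\delta\log n}\right)\ge\tfrac14 .
$$

Under Assumption 4, the rate (1) is therefore minimax whenever $\lambda\gtrsim d\sqrt\rho$. This includes all cases with $d\le\sqrt n$ and all cases with $\lambda\asymp d$. For other values of $\lambda$, it is minimax up to a factor $\log n$ provided that $\delta\gg\lambda/\sqrt n$.

That proviso holds whenever $\delta\gg\sqrt d$. Thus, for bounded $p$ and $1/\gamma$, the first requirement in (5) is necessary, and the second is necessary up to a logarithm.

## 5. Conclusion

The degree threshold $\sqrt n$ is a property of the plug-in estimator. The regression problem itself is governed by the rate (1), and for strong eigenvalues its transitions occur at the gaps $\sqrt d$ and $\sqrt{d/n}$.

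Our results are asymptotic and assume independent edges and known $K$ and $r$. They do not cover $\lambda=O(\sqrt d)$. We also leave open whether the logarithm and the condition $\delta\gg\lambda/\sqrt n$ can be removed from Theorem 4(iii).

## Appendix A. Proof of Proposition 1

Notation introduced in an appendix is local to it. Since $b^TSb=\|Q\,\mathbb EY\|^2$ and $Jb=0$, both $\|b\|$ and $\|\nu\|$ are $O(\sqrt{np/\gamma})$. Put $D=Z^T\Delta Z$, $g=\nu+\epsilon$ and $\eta=\tau\sqrt{np/\gamma}$. Assumption 3, applied conditionally on $\epsilon$, gives

$$
\|D\|=O_P(p\tau)=o_P(\gamma),\qquad \|Z^T\hat Qg\|=\|Z^TQ\epsilon-Z^T\Delta g\|=O_P\{\sqrt p(1+\eta)\}. \tag{6}
$$

We may work on the event $\|D\|\le\gamma/4$. Let $\hat J$ be the spectral projection for the $r$ smallest eigenvalues of $\hat S=S-D$. Then

$$
\hat b-b=-\hat Jb+\hat S^-Z^T\hat Qg. \tag{7}
$$

On the circle $|z|=\gamma/2$, put $R=(z-S)^{-1}$ and $\hat R=(z-\hat S)^{-1}$. We have $\|\hat R\|\le4/\gamma$ and

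$$
\hat J=\frac1{2\pi i}\oint\hat R\,dz,\qquad \hat S^-=-\frac1{2\pi i}\oint\frac{\hat R}{z}\,dz,\qquad R=\frac Jz-\sum_{k\ge0}z^k(S^+)^{k+1}.
$$

Apply Assumption 3 to each term of the series. For deterministic $u$, this gives

$$
\mathbb E\,1_\Omega\sup_z\|DRu\|\le C\sqrt p\,\tau\|u\|/\gamma .
$$

Now use $\hat R=R-\hat RDR=R-RDR+RD\hat RDR$, together with $Jb=0$ and $\|c\|\le C$. We obtain

$$
\|(\hat S^--S^+)c\|=O_P(\sqrt p\,\tau/\gamma^2),\qquad \|\hat Jb\|=O_P(\sqrt p\,\eta/\gamma),
$$

$$
c^T\hat Jb=c^TJDS^+b+O_P(p\tau\eta/\gamma^2).
$$

Substituting these estimates and (6) in (7) proves (3). By Assumption 3, the first two terms in (3) are $O_P\{\eta/(\gamma\sqrt n)\}$. This proves the final assertion of the proposition.

It remains to treat the variance. The hypotheses imply $p/\gamma^2=o(n)$. By (6) and (7), both $u=\hat b-b$ and $Z^T\hat Qg$ have norm $o_P(\sqrt n)$. Also $g^T\Delta g=O_P(\tau np/\gamma)=o_P(n)$. The numerator of $\hat\sigma^2$ therefore equals

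$$
\epsilon^TQ\epsilon-g^T\Delta g-2u^TZ^T\hat Qg+u^T\hat Su=n\sigma^2+o_P(n).
$$

Finally, $c^T\hat S^-c-c^TS^+c=o_P(1)$, while $c^TS^+c\ge\|(I-J)c\|^2\ge c_0^2$. ∎

## Appendix B. Proof of Theorem 1

We treat $B$ and $B^*$ together by writing $a\in\{2,4\}$ for the arc weight. The pairs $(B_{ij},B_{ji})$, $i<j$, are independent. Each equals $(a,0)$ with probability $P_{ij}/a$, equals $(0,a)$ with the same probability, and is zero otherwise. Put $N=B-P$. Independence gives

$$
\mathbb E|u^TNv|^2\le C\rho\|u\|^2\|v\|^2\qquad(u,v\in\mathbb C^n). \tag{8}
$$

We use Theorem 5.2 of Lei and Rinaldo (2015). It concerns a graph on $n$ nodes whose edges are independent with probabilities at most $d/n$, where $d\ge c_0\log n$. For each $t>0$, its adjacency matrix is within $C(t,c_0)\sqrt d$ of its mean in spectral norm, with probability at least $1-n^{-t}$.

Apply this to the two bipartite graphs on $2n$ nodes given by the upper and lower triangular parts of $B/a$. For a suitable absolute constant $C_0\ge1$, the events

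$$
\Omega_0=\{\|N\|\le C_0\sqrt d\},\qquad \Omega_1=\{\|N\|\le C_0\sqrt d-4\}
$$

both have probability at least $1-n^{-10}$. On $\Omega_0$, each row and column of $B$ has squared norm at most $Cd$, and hence sum at most $Cd$.

**Lemma 1 (Resolvent estimate).** Let $H$ be a deterministic complex matrix with $h=\|H\|\le(2C_0\sqrt d)^{-1}$. On $\Omega_0$, define $T=N(I-HN)^{-1}$. For deterministic unit vectors $u,v\in\mathbb C^n$,

$$
\mathbb E\,1_{\Omega_0}|u^T(T-N)v|^2\le Ch^2(\sqrt{d\rho}+d\rho)^2 .
$$

*Proof.* On $\Omega_0$, define

$$
G=(I-HN)^{-1}H,\qquad \bar v=(I-HN)^{-1}v,\qquad \bar u^T=u^T(I-NH)^{-1}.
$$

Then $\|G\|\le2h$, and both $\|\bar u-u\|$ and $\|\bar v-v\|$ are at most $2C_0h\sqrt d\le1$. Put $y=1_{\Omega_0}(\bar v-v)$ and $f=u^TNy$. We must bound $\mathbb E|f|^2$. The bounds $\|y\|\le Ch\sqrt d$ and $|f|\le Chd$ hold everywhere.

For an ordered pair $i\ne j$, let a prime denote the value obtained by resetting $(B_{ij},B_{ji})$ to $(a,0)$. The change in $N$ is

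$$
D=(a-B_{ij})e_ie_j^T-B_{ji}e_je_i^T,\qquad \|D\|\le4 .
$$

On $\Omega_1$, every modified configuration lies in $\Omega_0$, and the resolvent identity gives

$$
G'-G=GDG',\qquad y'-y=G'D\bar v,\qquad f'-f=\bar u^TD\bar v-u^TDv+\bar u^TDG'D\bar v. \tag{9}
$$

**Bounding the variance.** Of any two distinct states of a pair, at least one is an arc. The Efron–Stein inequality therefore yields

$$
\operatorname{Var}f\le\rho\sum_{i\ne j}\mathbb E|f'-f|^2 .
$$

On $\Omega_1$,

$$
\sum_{i\ne j}|\bar u^TD\bar v-u^TDv|^2\le C\|\bar u\bar v^T-uv^T\|_F^2\le Ch^2d .
$$

Moreover,

$$
|\bar u^TDG'D\bar v|\le Ch(|\bar u_i|+B_{ji}|\bar u_j|)(|\bar v_j|+B_{ji}|\bar v_i|).
$$

By the bound on row and column sums, the squares of these terms also sum to at most $Ch^2d$. The complement of $\Omega_1$ contributes at most $C\rho h^2d^2n^{-8}$. Thus $\operatorname{Var}f\le Ch^2d\rho$.

**Bounding the mean.** Since $\mathbb E(B_{ij}y_j)=P_{ij}\mathbb Ey_j'$,

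$$
\mathbb Ef=\sum_{i\ne j}u_iP_{ij}\mathbb E(y_j'-y_j)-\sum_iu_iP_{ii}\mathbb Ey_i .
$$

The diagonal sum and the contribution of $\Omega_1^c$ are $O(\rho h\sqrt d)$. On $\Omega_1$, (9) gives

$$
|y_j'-y_j|\le4|G'_{ji}||\bar v_j|+2hB_{ji}|\bar v_i|,\qquad |G'_{ji}|\le(1+8h)|G_{ji}|+4h^2B_{ji}.
$$

Although $G'$ depends on $(i,j)$, the second inequality shows that

$$
\sum_{i\ne j}|G'_{ji}|^2\le C\|G\|_F^2+Ch^4nd\le Cnh^2 .
$$

The Cauchy–Schwarz inequality and the bound on column sums now give $|\mathbb Ef|\le C\rho h(\sqrt n+d)$. Since $\rho\sqrt n=\sqrt{d\rho}$, the lemma follows. ∎

We now prove the theorem in three steps.

**Step 1: separating the large eigenvalues.** Let $U=(w_1,\dots,w_m)$, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and

$$
H(z)=\sum_{j>m}\frac{w_jw_j^T}{z-\lambda_j}.
$$

For $\operatorname{Re}z\ge3\lambda/4$, we have $\|H(z)\|\le3/|z|$. Hence Lemma 1 applies for large $n$, and the corresponding $T(z)$ is analytic in this half-plane on $\Omega_0$. Together with (8), the lemma gives, for unit $u,v$,

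$$
\|1_{\Omega_0}u^T(T-N)v\|_{L^2}\le\frac{C(\sqrt{d\rho}+d\rho)}{|z|},\qquad \|1_{\Omega_0}u^TTv\|_{L^2}\le C\delta\tau. \tag{10}
$$

The function $\Phi(z)=U^T\{T(z)-N\}U$ is $O(1/|z|)$ at infinity. Cauchy's formula and the Cauchy–Schwarz inequality imply

$$
\sup_{\operatorname{Re}z\ge7\lambda/8}\|\Phi(z)\|_F^2\le\frac C\lambda\int_{\mathbb R}\|\Phi(3\lambda/4+it)\|_F^2\,dt .
$$

Taking expectations on $\Omega_0$ and using (8) and (10), we find

$$
t_*:=\sup_{\operatorname{Re}z\ge7\lambda/8}\|U^TT(z)U\|=O_P(m\delta\tau)=o_P(\delta). \tag{11}
$$

Set $\Omega=\Omega_0\cap\{t_*\le\delta/32\}$.

**Step 2: counting eigenvalues.** Put $R=(z-P)^{-1}=H+U(z-\Lambda)^{-1}U^T$. Then

$$
I-RN=\{I-U(z-\Lambda)^{-1}U^TT\}(I-HN), \tag{12}
$$

and consequently

$$
\det(z-B)=\det(z-\Lambda-U^TTU)\,\det(I-HN)\prod_{j>m}(z-\lambda_j).
$$

Only the first factor can vanish when $\operatorname{Re}z\ge7\lambda/8$. For $0\le t\le1$, the zeros of $\det(z-\Lambda-tU^TTU)$ in this half-plane lie within $t_*$ of the spectrum of $\Lambda$.

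Call a real number $x\ge7\lambda/8$ *admissible* if its distance from that spectrum exceeds $t_*$. The argument principle, applied as $t$ moves from 0 to 1, shows the following. For admissible $x$, the matrix $B$ has no eigenvalue on the line $\operatorname{Re}z=x$, and it has as many eigenvalues to the right of this line as $P$. On $\Omega$, the point $x=\lambda-\delta/8$ is admissible, and that number is $K$.

**Step 3: integrating the resolvent.** By (12) and the Woodbury identity,

$$
(z-B)^{-1}-R-RNR=R(T-N)R+RTU(z-\Lambda-U^TTU)^{-1}U^TTR. \tag{13}
$$

On $\Omega$, the middle inverse has norm at most $16/\delta$ along $z=x+it$. Multiply (13) by $V_1^T$ on the left and $V_2$ on the right. By (10) and the Cauchy–Schwarz inequality, the expected Frobenius norm on $\Omega$ is at most

$$
C\left(\frac{\sqrt{d\rho}+d\rho}{\lambda}+m\delta\tau^2\right)\|RV_1\|_F\|RV_2\|_F=C\delta\zeta\|RV_1\|_F\|RV_2\|_F .
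$$

The spectral decomposition of $P$ also gives

$$
\int_{\mathbb R}\|R(x+it)V\|_F^2\,dt\le8\pi\|V\|_F^2/\delta. \tag{14}
$$

The left side of (13) is $O(|z|^{-2})$. Closing the contour to the right shows that its integral over $t$ is $-2\pi\{\Pi_B-\Pi-\mathcal L(N)\}$. Hence $\Pi_B-\Pi-\mathcal L(N)$ satisfies the claimed bound.

Now symmetrize, using $(N+N^T)/2=A-\mathbb EA-\mathrm{diag}(P)$. By the same contour formula and (14), the term $\mathcal L\{\mathrm{diag}(P)\}$ contributes at most $C(\rho/\delta)\|V_1\|_F\|V_2\|_F$. Since $\rho/\delta\le\zeta$, the expansion follows.

Finally, for $E=A-\mathbb EA$ or $E=A^*-\mathbb EA$ and any deterministic matrix $W$,

$$
\mathbb E\langle W,E\rangle^2\le C\rho\|W\|_F^2. \tag{15}
$$

Taking $W=\mathcal L(uv^T)$ shows that $u^T\mathcal L(E)v$ has $L^2$ norm at most $C\sqrt\rho/\delta$ for unit $u,v$. As $\zeta=O(\tau)$, Assumption 3 holds. ∎

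## Appendix C. Proofs of the inference results

*Proof of Theorem 2.* Condition (5) says that $\tau\sqrt{np}/\gamma^2\to0$. By (4), it implies Assumption 4 and $K=o(n)$. Since $p\le n$, it also implies $p\tau/\gamma^2\to0$. Apply Theorem 1 and Proposition 1, and recall that $\hat\psi_{\rm or}\sim N(\psi,s_0^2)$ with $s_0\ge c_0n^{-1/2}$. ∎

*Proof of Theorem 3.* Put $E=A-\mathbb EA$ and $u=ZS^+c$. For each index $k$, the sum of $(\lambda_k-\lambda_l)^{-2}$ over indices $l$ on the other side of the gap is at most $m/\delta^2+4n/\lambda^2$. Thus (15) gives

$$
\mathbb E\{u^T\mathcal L(E)\epsilon\}^2\le C\rho\,\mathbb E\|\mathcal L(u\epsilon^T)\|_F^2\le C(m\tau^2+d/\lambda^2)\to0 .
$$

The matrix $F$ is a sum of two rank-one matrices of bounded norm. Apply Theorem 1 to both linear terms in (3), conditionally on $\epsilon$. With $\mu_{ij}=M_{ij}+M_{ji}$, this yields

$$
\hat\psi-\psi=(\hat\psi_{\rm or}-\psi)-\sum_{i<j}\mu_{ij}E_{ij}+O_P(\zeta)+o_P(n^{-1/2}). \tag{16}
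$$

The two leading terms are independent, with total variance $s^2\le C(1/n+\rho/\delta^2)$. This proves the rate.

For each $i$, we have $\|\Pi e_i\|\le\|Pe_i\|/\lambda\le\sqrt{d\rho}/\lambda$. Since $M=\Pi M+M\Pi$ and $\|M\|_F\le C/\delta$, it follows that $\max|\mu_{ij}|\le C\zeta$. If $\zeta=o(s)$, the first term in (16) is Gaussian and the remaining summands are uniformly $o(s)$. Lindeberg's theorem gives the normal limit.

Expansion (16) also holds for $\hat\psi^*$, with $A^*_{ij}=A_{ij}(1+\chi_{ij})$ for independent random signs $\chi_{ij}$. Under the joint law,

$$
\hat\psi^*-\hat\psi=-\sum_{i<j}\mu_{ij}A_{ij}\chi_{ij}+O_P(\zeta)+o_P(n^{-1/2}). \tag{17}
$$

The conditional variance of the sum is $\sum\mu_{ij}^2A_{ij}$. Its mean is $s^2-s_0^2+O(\rho^2/\delta^2)$, where $\rho/\delta\le\zeta=o(s)$. Its variance is $O(\zeta^2s^2)=o(s^4)$. By the conditional Lindeberg theorem and $\hat s_0/s_0\to1$, the conditional law of $(\hat\psi^*-\hat\psi+\hat s_0\xi)/s$ converges in probability to $N(0,1)$. Hence $\hat q/s$ converges in probability to the normal $(1-\alpha/2)$-quantile. ∎

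*Proof of Corollary 1.* Here $m$ is bounded, $\tau\asymp\sqrt\rho/\delta\to0$, and

$$
\zeta/\tau\le C(d^{-1/2}+\sqrt\rho+\tau)\to0 .
$$

We first show that $\hat\tau\asymp\tau$ with probability tending to one. On $\Omega$, both $\lambda-\delta/16$ and $\lambda-\delta/8$ are admissible. Thus $\hat\lambda_K\ge\lambda-\delta/16$ and $\hat\delta\ge\delta/16$.

By (11) and the boundedness of $m$, with probability tending to one every interval of length $\delta$ in $[7\lambda/8,\infty)$ contains an admissible point. Using $(\lambda,\lambda+\delta)$ gives $\hat\lambda_K\le\lambda+\delta$. If $\delta\le\lambda/16$, using $(\lambda-2\delta,\lambda-\delta)$ gives $\hat\delta\le3\delta$. Otherwise, $\hat\delta\le2\lambda\le32\delta$. This proves $\hat\tau\asymp\tau$.

By (17), $\hat q=O_P(n^{-1/2}+\tau)$, which gives the length bound. Every subsequence has a further subsequence on which either $\zeta=o(s)$ or $s=O(\zeta)$. In the first case, Theorem 3 gives the coverage. In the second, $\hat\psi-\psi=o_P(\tau)$, so the coverage tends to one.

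If $\delta\gg\sqrt d$, then $\tau=o(s_0)$ and $s/s_0\to1$. The last assertion follows. ∎

## Appendix D. Proof of Theorem 4

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose that two mixtures of models have coefficients $\beta_0$ and $\beta_1$ and are at total variation distance at most $1/2$. Then every estimator has error at least $|\beta_1-\beta_0|/2$ with probability at least $1/4$ under some model.

For probability matrices $P,P'$ with entries in $[\rho/4,3\rho/4]$, the Kullback–Leibler divergence between the graph laws is at most

$$
\sum_{i<j}\frac{(P_{ij}-P'_{ij})^2}{P'_{ij}(1-P'_{ij})}\le\frac8\rho\|P-P'\|_F^2. \tag{18}
$$

**Parts (i) and (ii).** Let $f_i=\sqrt{2/n}\cos(2\pi i/n)$, $g_i=\sqrt{2/n}\sin(2\pi i/n)$ and $w_\theta=f\cos\theta+g\sin\theta$. For $0\le\theta\le1/8$, define

$$
P_\theta=\frac\rho2\mathbf 1\mathbf 1^T+(\lambda-\delta)(ff^T+gg^T)+\delta w_\theta w_\theta^T,
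$$

and take $X=\sqrt n\,g$, $\mathbb EY=\sqrt n f-tg$ and $\sigma=1$.

The entries of $P_\theta$ lie in $[\rho/4,3\rho/4]$, and its eigenvalues are $d/2,\lambda,\lambda-\delta,0,\dots,0$. For fixed $t$ and large $n$, the model belongs to $\mathcal F$, with

$$
\beta=-\tan\theta-t/\sqrt n,\qquad s_0=(\sqrt n\cos\theta)^{-1}.
$$

By (18), its divergence from the model with $\theta=t=0$ is at most $t^2/2+16\delta^2\theta^2/\rho$. For (i), take $t=1/2$ and $\theta=\min(1,\sqrt\rho/\delta)/8$, and apply Pinsker's inequality.

For (ii), take $\theta=n^{-1/2}$. If the stated estimator existed, $\sqrt n\tilde\beta$ would have limits $N(0,1)$ and $N(-1-t,1)$ under the two models. Data processing and lower semicontinuity of the divergence would give

$$
(1+t)^2/2\le t^2/2+16\limsup\delta^2/d .
$$

This is false for large $t$.

**Part (iii).** The construction embeds the non-identifiability of Gaussian errors-in-variables regression (Reiersøl, 1950) in a random graph. If $\lambda>d/\log n$, the claim follows from (i), so assume that $\lambda\le d/\log n$. Put $h=\delta/\lambda$. Let $k$ be the smallest even integer that is at least $C_1\lambda^2\log n/(d\rho)$, for a large constant $C_1$. Then $k=o(n)$ and $kh\to\infty$.

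*Construction.* Fix a set $\mathcal I$ of $n-k$ nodes. Let $v$ be supported on $\mathcal I^c$, with entries $\pm k^{-1/2}$ summing to zero. Let $f$ be a unit vector supported on $\mathcal I$, with entries $O(n^{-1/2})$ summing to zero. Let $\mathcal H$ consist of the vectors supported on $\mathcal I$ and orthogonal to $\mathbf 1$ and $f$. Its dimension is $n_1=n-k-2$, and we write $\Pi_{\mathcal H}$ for the projection onto it.

Take independent standard Gaussian vectors $g_0,\eta$ in $\mathcal H$, and an independent standard Gaussian matrix $\Xi$ supported on $\mathcal I\times\mathcal I^c$. For $j=0,1$, define

$$
g_1=g_0+k^{-1/2}\Pi_{\mathcal H}\Xi v,\qquad \Xi_\perp=\Xi(I-vv^T),\qquad \kappa_j=\sqrt{1+j/k},\qquad L_j=\|g_j\|/\kappa_j,
$$

$$
G_j=g_jv^T+jk^{-1/2}\Xi_\perp+L_j(\tfrac12ff^T+hfv^T),\qquad P_j=\frac\rho2\mathbf 1\mathbf 1^T+\frac{4\lambda}{\sqrt{n_1}}(G_j+G_j^T).
$$

The matrix $\Xi_\perp$ is independent of $(g_0,g_1,\eta)$. We have $L_j=\sqrt{n_1}+O_P(1)$, and expanding $L_1^2-L_0^2$ gives $L_1-L_0=O_P(k^{-1/2})$. With probability tending to one, all entries of $G_j$ are at most $C\sqrt{\log n/k}$ in absolute value. For large $C_1$, the entries of $P_j$ then lie in $[\rho/4,3\rho/4]$.

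*The spectrum.* Let $\mathcal V=\mathrm{span}(g_j,v,f)$. In the basis $(g_j/\|g_j\|,v,f)$, the compression of $P_j$ to $\mathcal V$ is

$$
\ell_j\begin{pmatrix}0&\kappa_j&0\\ \kappa_j&0&h\\0&h&1\end{pmatrix},\qquad \ell_j=\frac{4\lambda L_j}{\sqrt{n_1}}=4\lambda\{1+o_P(1)\}.
$$

The compression to $\mathcal V^\perp$ is within $O_P(\lambda/\sqrt k)$ of $\rho\mathbf 1\mathbf 1^T/2$. The off-diagonal block comes only from $\Xi_\perp$, and its norm is $O_P(\lambda/\sqrt n)=o_P(\delta)$.

Let $\phi_j\in[1,2]$ solve

$$
2/\phi+h/\phi^2-\phi-h=j/(kh).
$$

The left side equals 1 at $\phi=1$, is negative at $\phi=2$, and has derivative in $[-5,-1]$. The solutions therefore exist for large $n$, and

$$
1/(5kh)\le\phi_0-\phi_1\le1/(kh). \tag{19}
$$

Put $\theta_j=1+h/\phi_j$ and $z_j=\theta_j(v+\phi_jf)$. Direct substitution shows that $y_j=g_j+L_jz_j$ is an eigenvector of the compression to $\mathcal V$, with eigenvalue $\ell_j\theta_j\ge\ell_j(1+h/2)$. By interlacing, the other two eigenvalues are at most $\ell_j$ and at most 0, respectively. Weyl's inequality shows that $P_j$ meets the spectral conditions of $\mathcal F$ with probability tending to one.

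Let $Q_j$ be the projection onto $S_2(P_j)^\perp$. We claim that

$$
\|Q_jy_j\|=O_P(1). \tag{20}
$$

The residual $\varrho=(P_j-\ell_j\theta_j)y_j$ lies in $\mathcal V^\perp$ and has norm $O_P(\lambda)$. For an eigenpair $(\lambda_i,w_i)$ of $P_j$ with $i\ge3$,

$$
w_i^Ty_j=w_i^T\varrho/(\lambda_i-\ell_j\theta_j).
$$

The eigenvalues at most $\lambda$ together contribute $O_P(1)$ to (20). Among the indices $i\ge3$, only $i=3$ can have $\lambda_i>\lambda$. In that case $\lambda_3$ is at distance at least $\lambda/2$ from the spectrum of the compression to $\mathcal V^\perp$. The component of $w_3$ in $\mathcal V^\perp$ then has norm $O_P(n^{-1/2})$, so its contribution is $O_P\{\lambda/(\delta\sqrt n)\}=o_P(1)$. This proves (20).

*The design and response.* For a constant $0<a\le1$, set

$$
x=(k+2)z_0-kz_1,\qquad X=h(g_0+\eta+\sqrt{n_1}\,x),\qquad Y_j=a(g_0+L_jz_0)+\epsilon,
$$

where $\epsilon\sim N(0,I)$ is independent of the other variables. By (19), $f^Tx\asymp1/h$ and $1\le v^Tx\le4$. Hence $\|X\|\asymp\sqrt n$ with probability tending to one.

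To check the angle condition, consider the distance from $X/h$ to the line through $y_j$. The component of $\eta$ orthogonal to $g_0$ and $g_1$ makes this distance at least $c_0\sqrt n$. The coordinates along $v$ and $f$ make it at least $(c_0/h-C)\sqrt n$. Together these give a lower bound of order $\sqrt n/h$.

Both $X$ and $y_j$ are orthogonal to $\mathbf 1$, and $\|Q_j\mathbf 1\|/\sqrt n=O_P(\lambda/d)=o_P(1)$. By (20), the projections onto $S_2(P_j)$ and $\mathrm{span}(\mathbf 1,y_j)$ differ by $o_P(1)$. Thus $r=0$ and $\gamma\ge c_0$ with probability tending to one.

*The two data laws are close.* Let $\mathbb Q_j$ be the law of $(A,X,Y_j)$, where $A$ is drawn from $P_j$ given all the Gaussian variables. Define $A$ arbitrarily if $P_j$ is not a probability matrix.

In the definition of $\mathbb Q_1$, replace $G_1$ by $G_0+k^{-1/2}\Xi$ and $Y_1$ by $Y_0$. Both changes have Frobenius norm $O_P(k^{-1/2})$. By (18), the divergence conditional on $(g_0,\eta,\Xi)$ is

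$$
O_P\{\lambda^2/(dk)+1/k\}=o_P(1).
$$

Next clip the entries of $\Xi$ at $\pm3\sqrt{\log n}$, which changes nothing with probability tending to one. The edge probabilities are now those of $P_0$ plus independent centred variables that are independent of $(P_0,X,Y_0)$. Averaging over these variables gives exactly the Bernoulli law with probabilities $P_0$. Therefore $\mathbb Q_0$ and $\mathbb Q_1$ are at total variation distance $o(1)$.

*Each law is close to a mixture over $\mathcal F$.* For $j=0$, we have $Y_0=ay_0+\epsilon$, and $y_0$ is an exact eigenvector of $P_0$ in $S_2(P_0)$. This is the regression model with $\beta_0=0$.

For $j=1$, Gaussian conditioning gives

$$
g_0=\frac{kg_1+(g_0+\eta)}{k+2}+\chi,\qquad \chi\sim N\left(0,\frac{\Pi_{\mathcal H}}{k+2}\right),
$$

where $\chi$ is independent of $(g_1,g_0+\eta,\Xi_\perp)$. These three variables determine $(P_1,X)$. Given them, $Y_1$ is Gaussian and independent of $A$. Its covariance is $I+a^2\Pi_{\mathcal H}/(k+2)$, and its mean is

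$$
\beta_1X+\frac{ak}{k+2}y_1+\frac{a(L_1-\sqrt{n_1})}{k+2}x,\qquad \beta_1=\frac a{h(k+2)}.
$$

By (20) and $\|x\|/k\to0$, this mean is within $a\,O_P(1)$ of $\beta_1X+\frac{ak}{k+2}(I-Q_1)y_1$, where the $O_P(1)$ term does not depend on $a$. For a sufficiently small fixed $a$, replacing the mean by this vector costs at most $1/4$ in total variation.

Replacing the covariance by $\{1+a^2/(k+2)\}I$ changes $k+2$ eigenvalues by $O(1/k)$, so it costs $o(1)$. The result is a mixture of regression models with coefficient $\beta_1$.

Finally, condition both priors on membership in $\mathcal F$, which has probability tending to one. For large $n$, the two mixtures are at total variation distance at most $1/2$, while

$$
\beta_1-\beta_0\asymp\frac1{hk}\asymp\frac{d\rho}{\lambda\delta\log n}.
$$

Le Cam's bound completes the proof. ∎
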